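\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\done}{\hfill\rule{4pt}{8pt}\medskip}
\begin{document}

\title{Optimal accuracy in target tracking using cooperative range sensors of limited agility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear Gaussian target in $\R^n$, $n\ge2$, is tracked by $N$ mobile sensors. Each sensor measures its distance to the target, at any range, in white noise of amplitude $\eps$, and the $m$th derivative of its position is bounded. The target position is $k$ integrations away from full-rank white noise, and the target dynamics consist of stable modes and chains of at most $\min(k,m)$ integrators. We show that the least steady-state mean-square position error, over all filters and all feedback motions, has exact order $\eps^{(2k-1)\gamma}$ as $\eps\to0$, where
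\[
\gamma=\frac{(k-m)_+}{k^2}\ \ (N=1),\qquad \gamma=\frac1{k+m}\ \ (2\le N<n),\qquad \gamma=\frac1k\ \ (N\ge n).
\]
These orders are attained by finite-dimensional filters that do not use the matrices of the target. If the formation must remain nondegenerate and at bounded mean distance from the target, then fewer than $n$ sensors give the same order as one, and for $k\ge2$ the best order takes exactly $n+1$ sensors. When $m\ge k$ and $N<n$, the lower bounds assume isotropic process noise.
\end{abstract}

\section{Introduction}

A range sensor constrains one coordinate of a target. The other coordinates have to come from further sensors or from the motion of the sensor itself. How far motion can substitute for sensors is therefore a basic design question for mobile sensor networks.

Hu and Hu \cite{hu} considered a linear Gaussian target, not necessarily controllable from the noise, observed by mobile range sensors of bounded speed. They asked for a convergent filter for a target with unknown dynamics. They proposed an observer that needs no Riccati equation, together with a triangular formation providing $3$-coverage in the plane. Their Lyapunov inequality is established for small estimation errors, and the formation is analyzed separately from the filter. This leaves open whether three sensors are needed and what accuracy the closed loop can achieve.

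Three lines of earlier work bear on these questions. The first determines which observer maneuvers make a deterministic target observable from bearings \cite{nardone,fogel} or ranges \cite{song,pillon}, and gives single-range estimators under persistent excitation \cite{dandach,batista,shames}. The second optimizes sensor motion for the Fisher information or for the covariance of an extended Kalman filter \cite{mart,zhou,states}. These are linearized criteria rather than the true error. The third studies filtering with small observation noise for a given sensor \cite{kwak,picard,handel}. We know of no earlier matching upper and lower bounds for the true error of a team of range sensors when both the filter and the constrained motion are optimized.

In this paper we give such bounds for every team size and dimension. Our first result is that there are three regimes. A single sensor is limited by the ratio of its agility to the roughness of the target. A second sensor improves the exponent in every dimension, and no further improvement occurs before the $n$th. Our second result concerns formations that, as in \cite{hu}, stay near the target and do not collapse. For these the best order requires $n+1$ sensors, provided the target has a velocity. In the plane this gives a precise sense in which $3$-coverage is necessary.

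Several of our tools are borrowed. Squaring ranges to obtain linear equations is standard \cite{dandach,batista}. Sinusoidal probing comes from extremum seeking \cite{krstic}, and high-order filters for tracking derivatives appear in \cite{chow}. The gain from a second sensor resembles that of two-point feedback in derivative-free optimization \cite{duchi}. The pursuit law adapts the zooming technique of quantized control \cite{brockett,nair}, and the lower bounds use Le Cam's two-point method \cite{tsybakov}. The main new step is to construct a false target that reproduces the ranges along the paths that the sensors choose in feedback.

Section~\ref{form} states the problem and the results. Section~\ref{filter} builds the filters around a virtual sensor, whose motion is designed in Section~\ref{motion}. Section~\ref{lower} proves the lower bounds.

We write $|\cdot|$ for the Euclidean or operator norm, $e_1,\dots,e_n$ for the standard basis, $\|f\|_p=(E|f|^p)^{1/p}$ and $a_+=\max(a,0)$. Positive constants $c,C$ may change from line to line. They never depend on $\eps$, on time or on the strategy. The relation $f\asymp g$ means $cg\le f\le Cg$ for all small $\eps$.

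\section{Problem formulation}\label{form}

The target position $x\in\R^n$, $n\ge2$, is generated by
\begin{equation}\label{target}
d\xi=A\xi\,dt+B\,dW,\qquad x=H\xi,
\end{equation}
with $\xi(0)$ Gaussian. The position $s_i\in\R^n$ and the measurement $y_i\in\R$ of sensor $i$ obey
\begin{equation}\label{sensor}
s_i^{(m)}=u_i,\quad |u_i|\le a,\qquad dy_i=|x-s_i|\,dt+\eps\,dw_i,\qquad i=1,\dots,N.
\end{equation}
Here $m\ge1$, $a>0$, $0<\eps\le1$, and $(W,w)$ is a standard Brownian motion independent of $\xi(0)$. Thus $m=1$ is a speed limit and $m=2$ an acceleration limit.

\begin{assum}\label{A1}
For some $k\ge1$, $HA^jB=0$ for $j<k-1$, and $\Sigma=HA^{k-1}B$ has rank $n$.
\end{assum}

It follows that $x^{(j)}=HA^j\xi$ for $j<k$ and $dx^{(k-1)}=HA^k\xi\,dt+\Sigma\,dW$.

\begin{assum}\label{A2}
In suitable coordinates $A=\mathrm{diag}(A_0,A_1)$, where $A_1$ is Hurwitz and $A_0^q=0$ for $q=\min(k,m)$. Either block may be absent.
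\end{assum}

We split $\xi=(\xi_0,\xi_1)$ and $H=(H_0,H_1)$ accordingly. Controllability of $(A,B)$ is not assumed. The last assumption is used only for lower bounds.

\begin{assum}\label{A3}
If $m\ge k$ and $N<n$, then $\Sigma\Sigma^T$ is a multiple of the identity.
\end{assum}

A \emph{strategy} consists of deterministic initial sensor states, inputs $u_i$ and estimates $\hat x_j$ of $x^{(j)}$, $0\le j<k$. The inputs and estimates are progressively measurable functionals of $y=(y_1,\dots,y_N)$, and the strategy may depend on $\eps$. Given the target path, the drift of $y$ is bounded on finite intervals. By Girsanov's theorem the closed loop therefore has a weak solution, unique in law. Let $\mathcal F_t$ be generated by $\xi(0)$ and by $(W,y)$ up to time $t$, and define
\[
J_j=\limsup_{t\to\infty}\int_t^{t+1}E|\hat x_j-x^{(j)}|^2\,dt'.
\]

\begin{thm}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, for every $a>0$ and $0\le j<k$,
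\begin{equation}\label{rate}
\inf_{\rm strategies}J_j\asymp\eps^{(2k-2j-1)\gamma},\qquad
\gamma=\begin{cases}(k-m)_+/k^2,&N=1,\\ 1/(k+m),&2\le N<n,\\ 1/k,&N\ge n.\end{cases}
\end{equation}
One strategy, depending only on $n,N,k,m,a,\eps$, attains these orders for all $j$.
\end{thm}

For $2\le N<n$ our strategy brings two sensors very close together, and for $N=n$ it moves the sensors far from the target. The following class excludes both devices.

\begin{defn}
Let $N\le n+1$. A strategy is \emph{compact} with constant $\bar d$ if, for all sufficiently large $t$, we have $E|x-s_i|\le\bar d$ for every $i$, and almost surely all $N-1$ singular values of the baseline matrix $[s_2-s_1,\dots,s_N-s_1]$ are at least $1/\bar d$.
\end{defn}

\begin{thm}\label{compact}
Let Assumptions \ref{A1}--\ref{A3} hold. Fix a sufficiently large $\bar d$, independent of $\eps$, and take infima over compact strategies with this constant.
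\begin{enumerate}
\item[(a)] If $N<n$, then $\inf J_j\asymp\eps^{(2k-2j-1)(k-m)_+/k^2}$, as for a single sensor.
\item[(b)] If $N=n$ and $k\ge2$, then $\inf J_0\ge c\,\eps^{2k/(k+1)}$ for small $\eps$. This is of strictly larger order than $\eps^{(2k-1)/k}$.
\item[(c)] If $N=n+1$, then $\inf J_j\asymp\eps^{(2k-2j-1)/k}$.
\end{enumerate}
\end{thm}

\begin{rem}
The target of \cite{hu} is $\ddot x=D\zeta$, $\dot\zeta=\Gamma\zeta+F\nu$. If $\Gamma$ is Hurwitz and the white noise $DF\nu$ has full rank, it satisfies our assumptions with $k=3$, $m=2$. The three orders of $J_0$ in Theorem~\ref{main} are then $\eps^{5/9}$, $\eps$ and $\eps^{5/3}$. In the plane, a compact pair cannot do better than $\eps^{3/2}$, whereas a triangle attains $\eps^{5/3}$. For isotropic white acceleration and $m=2$, the three orders are $1$, $\eps^{3/4}$ and $\eps^{3/2}$. A single sensor then has an error floor, however large $a$ is.
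\end{rem}

\section{Filter design and analysis}\label{filter}

An adapted process $f$ is called \emph{tame} if $\sup_t\|f(t)\|_p\le C_p$ for every $p$, uniformly in $\eps$. An It\^o differential is tame if its drift and diffusion coefficients are tame, and $d\mathcal E$ denotes any such differential. We call $f$ \emph{$k$-tame} if $f,\dots,f^{(k-1)}$ and $df^{(k-1)}$ are tame. By the Leibniz and It\^o formulas, products of $k$-tame processes are $k$-tame.

Except when $N=n$, the sensors are placed around a virtual sensor $s_0$, which is constructed in Section~\ref{motion}.

\begin{prop}\label{pursuit}
There is a causal rule, depending only on $n,m,a$, that computes from $y_1$ a smooth path $s_0$ with $|s_0^{(m)}|\le a/2$ and has the following property. If Assumptions \ref{A1} and \ref{A2} hold and $s_1=s_0+d$ with $d$ deterministic and $|d|\le1$, then $z=x-s_0$ is $k$-tame, uniformly in $d$.
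\end{prop}

\subsection{Squaring and demodulation}

White noise cannot be squared, but an It\^o integral serves the same purpose.

\begin{lem}\label{square}
Let $z$ be $k$-tame and $s_i=s_0+d$, with $d$ deterministic and $|d|+|\dot d|\le C$. Define
\[
\eps\,dr=dy_i-r\,dt,\quad r(0)=0,\qquad dY_i=2r\,dy_i-r^2dt.
\]
Then $dY_i=|z-d|^2dt+\eps\,d\mathcal E$ for $t\ge1$.
\end{lem}

Proof: The range $\rho=|z-d|$ is tame, and $\|\rho(t)-\rho(v)\|_p\le C_p|t-v|^{1/2}$. We have
\[
r(t)-\rho(t)=-e^{-t/\eps}\rho(t)+\int_0^te^{-(t-v)/\eps}\Big[\frac{\rho(v)-\rho(t)}{\eps}\,dv+dw_i(v)\Big].
\]
Hence $\|r-\rho\|_p\le C_p\sqrt\eps$ for $t\ge1$. The claim follows from $dY_i=\rho^2dt-(r-\rho)^2dt+2\eps r\,dw_i$. \done

Fix stable proper rational functions $\mathcal L$ and $\mathcal Q$, both equal to $1+O(\lambda^k)$ at $\lambda=0$. We require that $\mathcal L$ have relative degree at least $k$, and that $\mathcal Q$ vanish to order $k$ at $\ii\ell$ for all integers $0<|\ell|\le2n$. Both are obtained by Hermite interpolation, with a high power of $1+\lambda$ as denominator.

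\begin{lem}\label{demod}
Let $0<h\le T\le1$. Suppose that for $t\ge1$
\[
dS=f_0\,dt+\sum_{0<|\ell|\le2n}a_\ell f_\ell\,e^{\ii\ell t/h}dt+b\,d\mathcal E,
\]
where $a_\ell,b\ge0$ are constants and every $df_\ell^{(k-1)}$ is tame. For $j<k$, let $\hat f_j$ be the response to $dS$ of the filter $F_j(\lambda)=\lambda^j\mathcal L(T\lambda)\mathcal Q(h\lambda)$. Then
\begin{equation}\label{dem}
\limsup_{t\to\infty}\|\hat f_j-f_0^{(j)}\|_p\le C_p\,T^{-j-1/2}\big(T^k+h^k\max_\ell a_\ell+b\big).
\end{equation}
\end{lem}

Proof: Write $f_\ell$ as a polynomial of degree less than $k$ plus the $k$-fold integral of $df_\ell^{(k-1)}$. By the interpolation conditions, the polynomials contribute only exponentially decaying errors. Put $\mathcal L_j(\lambda)=\lambda^j\mathcal L(\lambda)$. The rest of the error is the sum of the responses of
\begin{align*}
\frac{F_j(\lambda)-\lambda^j}{\lambda^k}&=T^{k-j}\frac{\mathcal L(T\lambda)-1}{(T\lambda)^{k-j}}+\frac{h^k}{T^j}\mathcal L_j(T\lambda)\frac{\mathcal Q(h\lambda)-1}{(h\lambda)^k}&&\text{to }df_0^{(k-1)},\\
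\frac{F_j(\lambda+\ii\ell/h)}{\lambda^k}&=\frac{h^k}{T^j}\mathcal L_j(T\lambda+\ii\ell T/h)\frac{\mathcal Q(h\lambda+\ii\ell)}{(h\lambda)^k}&&\text{to }a_\ell\,df_\ell^{(k-1)},\\
F_j(\lambda)&=T^{-j}\mathcal L_j(T\lambda)\mathcal Q(h\lambda)&&\text{to }b\,d\mathcal E,
\end{align*}
where the second response is multiplied by $e^{\ii\ell t/h}$.

Each factor in $T\lambda$ is a fixed stable strictly proper function, possibly shifted along the imaginary axis. Its impulse response has $L^1$ norm $O(1)$ and $L^2$ norm $O(T^{-1/2})$. Each factor in $h\lambda$ is stable and proper, so it acts by convolution with a measure of total variation $O(1)$ and preserves these bounds. By the Minkowski and Burkholder--Davis--Gundy inequalities, such a kernel maps a tame differential to a process with $p$-norm $O(T^{-1/2})$. \done

\subsection{Tracking filters and their errors}

We now prove the upper bounds. In the first three cases we estimate $z^{(j)}$ by the real part of the filter output and add $s_0^{(j)}$ to obtain $\hat x_j$. Unused sensors follow $s_0$. The dither is
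\begin{equation}\label{dither}
d(t)=\kappa h^m\sum_{\ell=1}^ne_\ell\cos(\ell t/h),
\end{equation}
where $\kappa>0$ is fixed so that $|d|\le1$ and $|d^{(m)}|\le a/2$ for all $h\le1$.

\emph{Case $N\ge n+1$.} Put $s_1=s_0$ and $s_{\ell+1}=s_0+e_\ell$. By Lemma~\ref{square},
\[
\tfrac12(dY_1-dY_{\ell+1}+dt)=e_\ell\cdot z\,dt+\eps\,d\mathcal E.
\]
With $h=T=\eps^{1/k}$, Lemma~\ref{demod} gives $J_j\le CT^{2k-2j-1}$.

\emph{Case $2\le N<n$.} Put $s_1=s_0$ and $s_2=s_0+d$. Then
\[
dY_1-dY_2+|d|^2dt=2z\cdot d\,dt+\eps\,d\mathcal E.
\]
After multiplication by $e^{-\ii\ell t/h}/(\kappa h^m)$, this has the form required in Lemma~\ref{demod}. Here $f_0=e_\ell\cdot z$, all weights are at most $1$, and $b=\eps h^{-m}$. The choice $h=T=\eps^{1/(k+m)}$ gives $J_j\le CT^{2k-2j-1}$.

\emph{Case $N=1$.} If $m\ge k$, take $s_1=s_0$ and $\hat x_j=s_0^{(j)}$, so that $J_j\le C$. If $m<k$, put $s_1=s_0+d$. Now
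\[
|d|^2dt-dY_1=(2z\cdot d-|z|^2)\,dt+\eps\,d\mathcal E.
\]
The $k$-tame term $|z|^2$ is no longer cancelled by a second sensor. After the same multiplication it appears at frequency $-\ell/h$ with weight $1/(\kappa h^m)$. The bracket in \eqref{dem} is thus $O(T^k+h^{k-m}+\eps h^{-m})$. Taking
\begin{equation}\label{hT}
h=\eps^{1/k},\qquad T=h^{(k-m)/k}=\eps^{(k-m)/k^2}
\end{equation}
gives $J_j\le CT^{2k-2j-1}$.

\emph{Case $N=n$.} Let $s_i=-\Lambda e_i$ with $\Lambda(t)=a(1+t)^q/q!$, and put $v=x/\Lambda$. The drift of $dy_i-\Lambda\,dt$ is $\Lambda(|v+e_i|-1)$. The map $v\mapsto(|v+e_i|-1)_i$ fixes $0$ and has Jacobian $I$ there. Cutting off its nonlinear part gives a smooth diffeomorphism $\psi$ that agrees with it near $0$ and is the identity outside a compact set.

By Assumption~\ref{A2}, $\|x^{(j)}(t)\|_p=O(t^{(q-j-1/2)_+})$, so $\|v(t)\|_p=O(t^{-1/2})$ for every $p$. The drift therefore differs from $g=\Lambda\psi(v)$ by a process whose moments all tend to zero. This difference has no effect in steady state.

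By the product and chain rules, $v^{(j)}$ and $(\psi(v))^{(j)}$ have $p$-norms $O(t^{-\min(j,q)})$ for $j\le k$. For $j=k$ this refers to the drift and diffusion coefficients. Since $q\le k$, the differential $dg^{(k-1)}$ is tame. With $h=T=\eps^{1/k}$, Lemma~\ref{demod} estimates $g^{(j)}$ with error $O(T^{k-j-1/2})$ in every $p$-norm.

Substitute these estimates into the formulas for the derivatives of $v=\psi^{-1}(g/\Lambda)$. The derivatives of $g/\Lambda$ are tame and those of $\psi^{-1}$ are bounded, so the error in $v^{(j)}$ is $O(T^{k-j-1/2}/\Lambda)$. Finally, $x=\Lambda v$ and $|\Lambda^{(l)}|\le C\Lambda$ give $J_j\le CT^{2k-2j-1}$.

This proves the upper bounds in Theorem~\ref{main}. The strategy for $N=n+1$ is compact. So is the single-sensor strategy, extended to $N<n$ by $s_{\ell+1}=s_1+e_\ell$. This proves the upper bounds in Theorem~\ref{compact}.

\section{Motion coordination of sensors}\label{motion}

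In this section we prove Proposition~\ref{pursuit}. A Gaussian target sometimes outruns any bounded input, so the rule has to recover from arbitrarily large separations. It does so by adapting its own time scale.

\subsection{The pursuit rule}

Let $\mathcal P$ be the space of $\R^n$-valued polynomials of degree less than $m$. Fix $n+1$ disjoint groups of $2m-1$ points $\tau_\nu\in(0,1)$. Choose $\kappa_0>0$ and a smooth path $\pi$, compactly supported in $(0,1)$, such that $|\pi^{(m)}|\le a/2$ and $\pi$ equals $0,\kappa_0e_1,\dots,\kappa_0e_n$ on the respective groups.

For $P\in\mathcal P$, let $|P|$ be the maximum of $|P(\tau_\nu)|$ over the first group. This is a norm. Let $\Phi(P)=(|P(\tau_\nu)-\pi(\tau_\nu)|)_\nu$. Interpolation recovers the polynomials $|P(\tau)|^2$ and $|P(\tau)-\kappa_0e_\ell|^2$ from the squared entries of $\Phi(P)$, and their differences give $P$. Hence $P=\Psi(\Phi(P))$ for a polynomial map $\Psi$ into $\mathcal P$.

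Let $\chi$ be smooth, equal to $0$ on $[0,5/4]$ and to $1$ on $[7/4,2]$. Fix $b>0$ so that $|(\chi Q)^{(m)}|\le a/2$ whenever $Q\in\mathcal P$ and $|Q|\le2b$.

Time is divided into epochs $[t_l,t_l+2L_l)$, starting with $t_0=0$, $L_0=L_*$ and $s_0$ at rest at the origin. The constants $\beta\ge2$ and $L_*\ge\max_\nu\tau_\nu^{-1}$ are chosen below. In an epoch with $L=L_l$, let $\bar s$ be the Taylor polynomial of $s_0$ of degree $m-1$ at $t_l$, and set
\[
s_0(t_l+L\tau)=\bar s(t_l+L\tau)+L^m\big(\pi(\tau)+\chi(\tau)\hat P(\tau)\big),\qquad0\le\tau\le2.
\]
The polynomial $\hat P$ is computed at $\tau=1$ from the samples
\[
\varrho_\nu=L^{-m}\big(y_1(t_l+L\tau_\nu)-y_1(t_l+L\tau_\nu-1)\big).
\]
Let $\mu$ be the largest sample in the first group.
\begin{itemize}
\item If $\mu>b$, put $\hat P=0$ and $L_{l+1}=\beta L$.
\item If $\mu\le b$, put $L_{l+1}=\max(L/\beta,L_*)$. Put $\hat P=\Psi(\varrho)$ if $|\Psi(\varrho)|\le2b$, and $\hat P=0$ otherwise.
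\end{itemize}
The path $s_0$ is smooth, $|s_0^{(m)}|\le a/2$, and each of its higher derivatives is bounded.

\subsection{Stability analysis}

Proof of Proposition~\ref{pursuit}: The numbered constants $C_1,\dots,C_4$ below do not depend on the target. Consider one epoch, write $\xi_1=\xi_1(t_l)$, and mark the quantities of the next epoch with a prime. Define
\begin{gather*}
P(\tau)=L^{-m}\big(H_0e^{A_0L\tau}\xi_0(t_l)-\bar s(t_l+L\tau)\big)\in\mathcal P,\\
\tilde\xi(\sigma)=\xi(t_l+\sigma)-e^{A\sigma}\xi(t_l),\\
G=G_l=1+\sum_{j<m}\frac{\sup|A_0^j\tilde\xi_0|}{L^{m-j-1/2}}+\frac{\sup|\tilde\xi_1|}{L^{1/2}}+|\tilde\xi_1(2L)|+\sum_\nu|\Delta_\nu w_1|.
\end{gather*}
The suprema are over $[0,2L]$, and $\Delta_\nu w_1$ is the noise increment in sample $\nu$. Integration by parts bounds the two fractions by $CL^{-1/2}\sup_\sigma|W(t_l+\sigma)-W(t_l)|$. Also, $\tilde\xi_1(2L)$ has bounded conditional covariance. Thus all moments of $G_l$ given $\mathcal F_{t_l}$ are bounded by constants.

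For $\tau\le1$ we have $z=L^m(P-\pi)+H_1e^{A_1L\tau}\xi_1+H\tilde\xi$. Hence the sample error $e=\max_\nu|\varrho_\nu-\Phi_\nu(P)|$ satisfies
\begin{equation}\label{sample}
e\le C_1|P|/L+CL^{-1/2}(|\xi_1|+G),\qquad\big|\mu-|P|\big|\le e.
\end{equation}
The next polynomial is
\begin{equation}\label{next}
P'(\tau)=(L/L')^m\big[(P-\hat P)(2+\tau L'/L)+Q(\tau L'/L)\big],
\end{equation}
where $Q(\tau)=L^{-m}H_0e^{A_0L\tau}\tilde\xi_0(2L)$, so that $|Q|\le CL^{-1/2}G$. Put $U=L+KL|P|^2$.

Suppose $\mu>b$. Since $\deg P<m$, \eqref{next} gives $|P'|\le C_2|P|/\beta+CL^{-1/2}G$, with $C_2$ independent of $\beta$. Also $b<|P|+e$, so $L'\le2\beta b^{-2}L(|P|^2+e^2)$. With $\beta=\max(2,8C_2^2)$ and $K=16\beta/b^2$ we obtain
\[
U'\le\tfrac38KL|P|^2+\tfrac18KLe^2+CG^2.
\]

Suppose $\mu\le b$, so that $|P|\le b+e$. We claim that $|P-\hat P|\le C_3e$. If $e$ is below a small constant, the local Lipschitz property of $\Psi$ gives $|\Psi(\varrho)-P|\le C_3e$ and $|\Psi(\varrho)|\le2b$. Otherwise the claim follows from $|P-\hat P|\le3b+e$. Since $L/\beta\le L'\le L$, \eqref{next} now gives
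\[
U'\le L/2+L_*+C_4Le^2+CG^2.
\]

Enlarge $C_4$ so that $C_4\ge K/8$, and choose $L_*$ with $2C_4C_1^2/L_*^2\le K/8$. This completes the rule without reference to the target. By \eqref{sample}, in both cases
\[
U'\le U/2+C(|\xi_1|^2+G^2).
\]
In a Lyapunov norm $|\cdot|_*$ for $A_1$ we have $|\xi_1'|_*^2\le\theta_0|\xi_1|_*^2+CG^2$ with $\theta_0<1$. For large $K'$, the function $V=U+K'|\xi_1|_*^2$ therefore satisfies
\begin{equation}\label{drift}
V_{l+1}\le\theta V_l+CG_l^2
\end{equation}
on every sample path, for some $\theta<1$.

It remains to pass from epochs to a fixed time $t$. Let $l(t)$ be the epoch containing $t$, and fix $\theta'\in(\theta,1)$. Let $i$ be the last index below $l(t)$ with $V_{i+1}>\theta'V_i$. If there is none, then $V_{l(t)}\le V_0$. Otherwise \eqref{drift} gives $V_i,V_{i+1}\le CG_i^2$, and $V$ decreases geometrically from index $i+1$ to $l(t)$. Since $L_l\le V_l$, both $V_{l(t)}$ and $1+t-t_i$ are at most $CG_i^2$. Thus
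\[
V_{l(t)}^p\le V_0^p+C_p\sum_i\mathbf 1_{\{t_i\le t\}}\frac{G_i^{2p+4}}{(1+t-t_i)^2}.
\]
Condition the $i$th term on $\mathcal F_{t_i}$ and use $t_{i+1}-t_i\ge2$. This gives $\sup_tEV_{l(t)}^p\le C_p$. The moments of $G_{l(t)}$ are also bounded, because $\{l(t)=l\}\in\mathcal F_{t_l}$.

For $j<m$ we have $|H_0A_0^j\xi_0(t)-s_0^{(j)}(t)|\le CL^m(|P|+G)$, evaluated in epoch $l(t)$. For $j\ge m$ the left side is bounded by a constant. Since $\xi_1(t)$ is tame, $HA^j\xi-s_0^{(j)}$ is tame for all $j\le k$. Hence $z$ is $k$-tame. \done

\section{Lower bounds for arbitrary strategies}\label{lower}

Fix a strategy. We work on windows $I=[t_0,t_0+T]$, where $t_0$ is deterministic and $T$ is small. Write
\[
\tau=(t-t_0)/T,\qquad\delta=T^{k-1/2},\qquad E_0=E[\,\cdot\mid\mathcal F_{t_0}].
\]

\subsection{False targets}

\begin{lem}\label{two}
Let $\eta$ be an adapted process on $I$ that vanishes at $t_0$ together with its first $k-1$ derivatives. Suppose that the following hold on an event in $\mathcal F_{t_0}$.
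\begin{enumerate}
\item[(i)] $d\eta^{(k-1)}=\alpha\,dt+(R-I_n)\Sigma\,dW$, where $R$ is adapted and orthogonal, and $R\equiv I_n$ unless $\Sigma\Sigma^T$ is a multiple of the identity.
\item[(ii)] $E_0\int_I\big[|\alpha|^2+\eps^{-2}\sum_i(|x+\eta-s_i|-|x-s_i|)^2\big]dt\le C_0$.
\item[(iii)] $\int_I|\eta|^2dt\ge c_0T\delta^2$ with conditional probability at least $c_0$.
\end{enumerate}
Then $E_0\int_I|\hat x_j-x^{(j)}|^2dt\ge cT^{2k-2j}$ on that event, for all $j<k$.
\end{lem}

Proof: Let $\Sigma^+=\Sigma^T(\Sigma\Sigma^T)^{-1}$. By (i), the matrix $O=\mathrm{Id}+\Sigma^+(R-I_n)\Sigma$ is orthogonal. Define $\zeta$ and $W'$ by $\zeta(t_0)=0$ and
\[
dW'=O\,dW+\Sigma^+(\alpha-HA^k\zeta)\,dt,\qquad d\zeta=A\zeta\,dt+B(dW'-dW).
\]
This is a linear equation for $\zeta$, and $E_0|\zeta|^2\le C$ on $I$. Moreover $d(HA^{k-1}\zeta)=d\eta^{(k-1)}$, so $H\zeta=\eta$. Thus $x'=x+\eta$ is the output of \eqref{target} driven by $W'$. Put
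\[
dw_i'=dw_i-\eps^{-1}(|x'-s_i|-|x-s_i|)\,dt.
\]
Then $dy_i=|x'-s_i|\,dt+\eps\,dw_i'$. The false target $x'$ therefore produces the same measurements, sensor paths and estimates as $x$.

The pair $(W',w')$ is a Brownian motion $M$ plus an adapted drift $\vartheta$, with $E_0\int_I|\vartheta|^2\le C$. Let $Z=\exp(-\int_I\vartheta\cdot dM-\frac12\int_I|\vartheta|^2dt)$. Apply Girsanov's theorem up to the time at which $\int|\vartheta|^2$ reaches a given level, use uniqueness in law, and let the level tend to infinity. This gives $E_0[Zg(x',y)]\le E_0g(x,y)$ for every functional $g\ge0$. For $g(x,y)=\int_I|\hat x_j-x^{(j)}|^2dt$ we get
\[
2E_0g(x,y)\ge E_0[g(x,y)+Zg(x',y)]\ge\tfrac12E_0\Big[\min(1,Z)\int_I|\eta^{(j)}|^2dt\Big].
\]
Since $E_0|\log Z|\le C$, we have $Z\ge c$ outside an event of conditional probability at most $c_0/2$. Poincar\'e's inequality gives $\int_I|\eta^{(j)}|^2\ge T^{-2j}\int_I|\eta|^2$, and (iii) completes the proof. \done

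\subsection{Configurations that the sensors cannot avoid}

Let $\tilde x$ be $x$ minus its Taylor polynomial of degree $q-1$ at $t_0$. Let $\tilde s_i$ be $s_i$ minus its Taylor polynomial of degree $m-1$. On $I$,
\begin{equation}\label{split}
z_i:=x-s_i=P_i+\tilde x-\tilde s_i,
\end{equation}
where $P_i$ is an $\mathcal F_{t_0}$-measurable polynomial of degree less than $m$. Let $\|\cdot\|$ be the supremum norm on $I$. Let $\Pi_0$ project onto the orthogonal complement of the baselines at $t_0$. Given $K\ge1$, we call the window
\begin{itemize}
\item \emph{good} if $|\xi_1(t_0)|\le K$ and $|P_i|\ge1$ on $I$ for all $i$;
\item \emph{clear} if it is good, $\|\Pi_0P_1\|\ge\|P_1\|/K$, and at $t_0$ the baseline matrix has singular values at least $1/K$ and derivatives of orders $0,\dots,m-1$ bounded by $K$;
\item \emph{crossing} if it is good and some unit vector $\nu$ satisfies $\|\nu\cdot P_i\|\le KT$ for all $i$.
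\end{itemize}
These events belong to $\mathcal F_{t_0}$. For $N=1$, every good window is clear.

\begin{lem}\label{windows}
There are $K,c,T_0>0$ such that, for $T\le T_0$, the following hold for the $\lfloor1/T\rfloor$ consecutive windows starting at time $t$.
\begin{enumerate}
\item[(a)] For every strategy and every $t$, the expected number of good windows is at least $c/T$.
\item[(b)] For a compact strategy with $N<n$ and large $t$, the expected number of clear windows is at least $c/T$.
\item[(c)] For a compact strategy with $N=n$, $k\ge2$ and large $t$, the expected number of crossing windows is at least $c$.
\end{enumerate}
In (b) and (c) the constants may depend on $\bar d$.
\end{lem}

Proof: For $0\le\sigma\le1$, Assumption~\ref{A2} and \eqref{sensor} give
\begin{equation}\label{unit}
z_i(t+\sigma)=p_i(\sigma)+g_i(\sigma)+X(\sigma),\qquad X(\sigma)=\int_0^\sigma He^{A(\sigma-v)}B\,dW(t+v).
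\end{equation}
Here $p_i$ is an $\mathcal F_t$-measurable polynomial of degree less than $m$. The term $g_i$ is $H_1e^{A_1\sigma}\xi_1(t)$ minus the Taylor remainder of $s_i$, so $|g_i|+|\dot g_i|\le C(1+|\xi_1(t)|)$.

The process $X$ is independent of $\mathcal F_t$. By the inversion used in Lemma~\ref{two}, every smooth path vanishing near $0$ is the output of a square-integrable input. The support of $X$ therefore contains all continuous paths starting at $0$. Consequently the event $\sup|X-f|<1$ has probability bounded below, uniformly over any compact family of such paths $f$.

Let $\mathcal R$ be the event that, on $[t,t+1]$, both $|\xi_1|$ and the $\frac13$-H\"older constant of $W$ are at most $K_0$. Its probability tends to one as $K_0\to\infty$, uniformly in $t$. We may thus intersect each event below with $\mathcal R$ and keep a positive lower bound on its probability. On $\mathcal R$, every window satisfies $\|z_i-P_i\|\le CT^{1/3}$. If $k\ge2$, then also $\|z_i-P_i\|\le CT$ and $|\dot X|\le C$.

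(a) With probability at least $1/2$, $|\xi_1(t)|\le C$. Suppose in addition that $X$ stays within $1$ of $M\sigma^me_1$. Then $e_1\cdot z_i$ is within $C$ of a polynomial of degree $m$ with leading coefficient $M$. At distance at least $1/(8Nm)$ from the real parts of its roots,
\[
|z_i|\ge M(8Nm)^{-m}-C\ge2
\]
for a large fixed $M$. The excluded times form at most $Nm$ intervals, of total length at most $1/4$. For small $T$, at least $1/(2T)$ windows avoid them. On $\mathcal R$ these windows are good.

(b) Compactness and \eqref{unit} give $E\int_0^1|p_i|\le C$. So on an event in $\mathcal F_t$ of probability at least $1/2$, $\xi_1(t)$ and the coefficients of all $p_i$ are bounded by $C$. On this event the baselines have bounded derivatives up to order $m$ on $[t,t+1]$. Let $\Pi(\sigma)$ project onto their orthogonal complement at time $t+\sigma$. There is a constant $\sigma_0\le1/6$ such that $|\Pi(\sigma)-\Pi(0)|\le1/2$ for $\sigma\le3\sigma_0$.

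Choose a unit vector $\nu_0$ in the range of $\Pi(0)$. Let $f$ move linearly from $0$ to $M\nu_0$ on $[0,\sigma_0]$ and rest until $2\sigma_0$. Let it then follow a half circle of radius $M$ to $-M\nu_0$, arrive at time $3\sigma_0$, and rest again. Suppose that $\sup|X-f|<1$. For a large fixed $M$ we have $2\le|z_i|\le2M$ on $[\sigma_0,1]$, and $|\Pi z_1|\ge2$ on $[\sigma_0,2\sigma_0]$. On $\mathcal R$, the windows inside the latter interval are clear for a suitable $K$.

(c) Use the same event. The function $\nu_0\cdot\Pi z_1$ is positive at $2\sigma_0$ and negative at $3\sigma_0$. At a zero $\sigma^*$ between them, the nonzero vector $\Pi(\sigma^*)\nu_0$ is orthogonal to $z_1$ and to the baselines, hence to every $z_i$. On $\mathcal R$ we have $|\dot z_i|\le C$ and $\|z_i-P_i\|\le CT$. The window containing $t+\sigma^*$ is therefore crossing for a suitable $K$. \done

\subsection{Proof of the lower bounds}

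Suppose that Lemma~\ref{two} applies on an expected number $c/T$ of windows per unit time. Summation then gives $J_j\ge cT^{2k-2j-1}$. For the matching bounds it thus suffices to construct $\eta$ with $T=\eps^\gamma$, or with a small constant $T$ when $\gamma=0$.

Below, $G$ denotes random variables whose moments given $\mathcal F_{t_0}$ are bounded by constants. On a good window,
\begin{equation}\label{rem}
\begin{aligned}
\|\tilde s_i^{(l)}\|&\le aT^{m-l}&&(l\le m),\\
\|\tilde x^{(l)}\|&\le GT^{m-l}&&(l\le m,\text{ if }m<k),\\
\|\tilde x^{(l)}\|&\le G\delta T^{-l}&&(l<k,\text{ if }m\ge k).
\end{aligned}
\end{equation}
In the last case the drift of $\tilde x^{(k-1)}$ is bounded by $G$. These estimates follow from $HA^q\xi=H_1A_1^q\xi_1$.

Put $\Delta_i=|z_i+\eta|^2-|z_i|^2$. When $T$ is a positive power of $\eps$, condition (ii) holds on a good window provided that
\begin{equation}\label{suff}
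\|\eta\|\le G\delta,\qquad\|\alpha\|\le GT^{-1/2},\qquad\|\Delta_i\|\le G\eps T^{-1/2}.
\end{equation}
Indeed, $\|z_i-P_i\|\le GT^{1/2}$. So $|z_i|\ge1/2$ on $I$, except on an event of conditional probability $O(T^p)$ for every $p$. Off this event the range mismatch is at most $2|\Delta_i|$, and on it the mismatch is at most $|\eta|$. Note that $\delta T^{-k}=T^{-1/2}$.

We use three elementary facts.
\begin{enumerate}
\item All norms on polynomials of bounded degree in $\tau$ are equivalent.
\item Given $l<n$ polynomial vectors of degree less than $m$, there are $n-l$ polynomial vectors of degree at most $nm$ that are identically orthogonal to them and linearly independent over the rational functions. This follows from Cramer's rule.
\item If $\Omega$ is skew-symmetric and $|\Omega|\le1$, then $|(e^\Omega-I_n)v|\ge|\Omega v|/2$. Also $e^\Omega-I_n=\varphi(\Omega)\Omega$ with $\varphi$ entire.
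\end{enumerate}
All choices below are made $\mathcal F_{t_0}$-measurably.

\emph{Step 1: any $N$, $T=\eps^{1/k}$.} Take $\eta=\delta\tau^ke_1$ on every window. Then $|\alpha|\le CT^{-1/2}$, and the range mismatch is at most $\delta=\eps T^{-1/2}$. Lemma~\ref{two} applies. This proves the lower bound in Theorem~\ref{main} for $N\ge n$ and in Theorem~\ref{compact}(c).

\emph{Step 2: $N<n$, $m<k$, $T=\eps^{1/(k+m)}$.} On a good window, fact 2 gives a polynomial $Q$ with $\|Q\|=1$ and $Q\cdot P_i\equiv0$ for all $i$. Take $\eta=\delta\tau^kQ$. Since $\delta\le T^m$,
\[
|\Delta_i|=\big|2\eta\cdot(\tilde x-\tilde s_i)+|\eta|^2\big|\le G\delta T^m=G\eps T^{-1/2}.
\]
The other bounds in \eqref{suff}, and condition (iii), follow from fact 1.

\emph{Step 3: $N<n$, $m\ge k$, $T=\eps^{1/(k+m)}$.} The roughness of the target would now reveal an additive perturbation, so we rotate the target about the sensors. On a good window, choose independent $Q_1,Q_2$ orthogonal to the $N-1\le n-2$ polynomials $P_i-P_1$. Let $\Omega$ be the multiple of $\tau^k(Q_1Q_2^T-Q_2Q_1^T)$ normalized by
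\[
\max\big(\|\Omega\|,\ \|\Omega P_1\|/\delta\big)=1.
\]
Set
\[
\eta=(e^\Omega-I_n)(P_1+\tilde x)=\varphi(\Omega)\,\Omega P_1+(e^\Omega-I_n)\tilde x.
\]
The polynomials $\Omega$ and $\Omega P_1/\delta$ have bounded $\tau$-derivatives. By \eqref{rem} and Assumption~\ref{A3}, condition (i) holds with $R=e^\Omega$, and so do the first two bounds in \eqref{suff}. Since $e^\Omega$ fixes $P_i-P_1$, we have $P_i+\tilde x+\eta=e^\Omega(P_i+\tilde x)$. Hence $\Delta_i=-2\eta\cdot\tilde s_i$, and $\|\Delta_i\|\le G\delta T^m=G\eps T^{-1/2}$.

For (iii), note that $|\eta|\ge\delta|V|/2$, where $V=\Omega(P_1+\tilde x)/\delta$. Given $\mathcal F_{t_0}$, the vector $\tilde x/\delta$ has mean $O(T^{1/2})$. Its covariance is at least $c\tau^{2k-1}I_n$, by Assumption~\ref{A1}. If $\|\Omega\|=1$, the variance of $V$ gives $E_0\int_0^1|V|^2d\tau\ge c$. If $\|\Omega P_1\|=\delta$, its mean gives the same bound for small $T$. Since $\|V\|\le G$, the Paley--Zygmund inequality yields (iii).

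Steps 2 and 3, with Lemma~\ref{windows}(a), prove the lower bound in Theorem~\ref{main} for $2\le N<n$.

\emph{Step 4: $N<n$, clear windows.} The false target now follows the sensors' motion on a finer scale than the window. If $m\ge k$, let $T$ be a small constant and put $\check z_i=z_i$.

If $m<k$, take $h$ and $T$ from \eqref{hT}. Choose a smooth kernel $\omega$, compactly supported in $(0,1)$, with integral $1$ and vanishing moments of orders $1,\dots,m-1$. Extend $\tilde x-\tilde s_i$ by zero before $t_0$, and define the adapted process
\[
\check z_i(t)=P_i+\int_0^1\omega(v)\,(\tilde x-\tilde s_i)(t-hv)\,dv.
\]
By \eqref{rem} and Taylor's formula, $\|z_i-\check z_i\|\le Gh^m$. The $l$th time derivative of $\check z_i-P_i$ is at most $GT^{m-l}$ for $l\le m$, and at most $Gh^{m-l}$ for $m<l\le k$. Both are at most $GT^{-l}$, because
\[
T^lh^{m-l}=h^{m(1-l/k)}\le1.
\]

In both cases the target cancels from $\check z_i-\check z_1$. On a clear window these differences stay within $CT$ of their initial values, and their $\tau$-derivatives up to order $k$ are bounded by $C$. The same then holds for the projector $\Pi$ onto their orthogonal complement, whose initial value is $\Pi_0$.

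Let $\varrho=\|P_1\|\ge1$. Let $v_1$ be the direction of $\Pi_0P_1$ at a point where its norm is largest. Since $\Pi_0$ has rank $n-N+1\ge2$, its range contains a unit vector $v_2\perp v_1$. Put $\Omega_0=v_1v_2^T-v_2v_1^T$, so that $\|\Omega_0P_1\|\ge\varrho/K$. Define
\[
\Omega=\frac\delta\varrho\,\tau^k\,\Pi\Omega_0\Pi,\qquad
\eta=(e^\Omega-I_n)\check z_1=\delta\,\varphi(\Omega)\,\tau^k\,\Pi\Omega_0\Pi\,\frac{\check z_1}\varrho .
\]
Every factor after $\delta$ has $\tau$-derivatives up to order $k$ bounded by $G$. The only exception is the martingale part of $z_1^{(k-1)}$ when $m\ge k$, which contributes $(e^\Omega-I_n)\Sigma\,dW$. So (i) holds, with $R=I_n$ if $m<k$ and $R=e^\Omega$ if $m\ge k$. The first two bounds in \eqref{suff} hold as well.

As in Step 3, $\check z_i+\eta=e^\Omega\check z_i$, and therefore $\Delta_i=2\eta\cdot(z_i-\check z_i)$. If $m\ge k$, this vanishes, and (ii) holds for every $\eps$. If $m<k$, it is at most $G\delta h^m=G\eps T^{-1/2}$. Finally,
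\[
|\eta|\ge\tfrac12|\Omega\check z_1|\ge\tfrac12\delta\tau^k\big(|\Omega_0P_1|/\varrho-GT^{1/2}\big),
\]
so fact 1 gives (iii) for small $T$. With Lemma~\ref{windows}(a), this proves the lower bound in Theorem~\ref{main} for $N=1$. With Lemma~\ref{windows}(b), it proves the one in Theorem~\ref{compact}(a).

\emph{Step 5: $N=n$, $k\ge2$, $T=\eps^{1/(k+1)}$.} On a crossing window take $\eta=\delta\tau^k\nu$. We have $\|\nu\cdot z_i\|\le GT$ and $\delta\le T$. Hence $\|\Delta_i\|\le G\delta T=G\eps T^{-1/2}$, and Lemma~\ref{two} applies. By Lemma~\ref{windows}(c),
\[
J_0\ge cT^{2k}=c\,\eps^{2k/(k+1)}.
\]
Since $2k/(k+1)<(2k-1)/k$ for $k\ge2$, Theorem~\ref{compact}(b) follows. This completes the proofs of both theorems. \done

\section{Conclusion}

Under Assumptions \ref{A1}--\ref{A3}, we determined the small-noise order of the best tracking error for any number of range sensors with a bounded $m$th derivative. The exponent changes only at the second and the $n$th sensor. For compact formations and differentiable targets, the best order requires $n+1$ sensors, which in the plane is the triangle of \cite{hu}.

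The model assumes centralized processing, unlimited sensing range and noise that does not grow with distance. We have not determined the leading constants or the exact order for compact formations of $n$ sensors. The case of anisotropic noise with $m\ge k$ and $N<n$ also remains open. There the quadratic variation of the range, or of its derivatives, carries information about the bearing (compare \cite{picard}).

\end{document}
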